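# Unconditionally Secure Access Control Encryption With and Without Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In access control encryption (ACE), a sanitizer blocks forbidden communication without learning who is talking or what is said. Li and Chow gave an information-theoretic definition and a random matrix scheme that meets it. We show that the definition does not protect against attackers who share entanglement. We construct an efficient classical scheme for one sender-receiver pair whose ciphertext, before sanitization, is barely longer than the message. Every forbidden classical transmission is exponentially close to noise, yet an entangled leaker holding both parties' keys sends an entire message, without error, to a listener holding no key. We then determine the classical security of the Li–Chow scheme up to an absolute constant factor. For a nonempty policy $E$, with $L$ message symbols and $N>L$ ciphertext symbols of $\mathbb F_q$ per permitted pair, its distance parameter is $\Theta(\min\{1,\sqrt{|E|Lq^{L+1-N}}\})$. Over $\mathbb F_2$, the same formula holds against entangled attackers.

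## I. Introduction

An insider who holds valid keys should still be unable to pass secrets to an outsider. Access control encryption [1] enforces this by routing all traffic through a *sanitizer*, which transforms each ciphertext without learning its content or its endpoints.

Li and Chow [2] constructed the first ACE scheme secure against computationally unbounded attackers. Their no-write rule has two separate attackers, a *leaker* and a *listener*. Whatever the leaker submits, the listener must see a string within statistical distance $\epsilon$ of noise. Their scheme encodes $L$ symbols of $\mathbb F_q$ into $N>2L$ symbols for each pair in the policy $E$, and they prove
$$\epsilon\le 2|E|\,q^{-(N/2-L)}. \tag{1}$$

We ask how far this guarantee can be pushed, in two directions. First, two attackers who meet in advance can share entanglement as well as a strategy. All keys and ciphertexts are classical, and entanglement alone carries no message, so one might expect the rule to survive. Second, (1) is useless unless more than half of each ciphertext is redundancy, and it is not clear whether this is due to the scheme or to its analysis.

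*Technical Overview.* The hard case is a leaker holding both keys of a permitted pair. It can make the sanitizer output a valid encryption of any message, and it can choose that message as a function of the decryption key.

In our counterexample, the decryption key is a quadratic form in characteristic two. The sender controls the diagonal coefficients, and the sanitizer publishes the value and the gradient of the resulting form at a few random points. No rule for choosing the diagonal noticeably biases this output. With entanglement, however, the leaker can prepare a quantum encoding of the form in the listener's laboratory, up to a random change of the diagonal, which it copies into the ciphertext. The published gradients tell the listener which measurements will decrypt.

In the random matrix scheme, the leaker sees a random subspace and picks one of its cosets, and the listener sees a random point of that coset. This is a Kakeya problem. We bound the entropy deficiency of the point by a tensor power argument, and we give a matching attack. A separate argument, which uses only strong subadditivity and so tolerates entanglement, shows that each redundant symbol at least halves the deficiency.

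*Challenges.* The collision argument behind (1) pays for all $q^L$ choices of the leaker with a second moment, which is why it stops at rate $1/2$. Both of our main results concern rates near one. For quadratic forms we need moments of growing order, and the gradients at different points are dependent. We handle this by organizing the terms of the moment according to self-orthogonal subspaces.

*Summary of Contribution.*

- We give an explicit scheme for one pair that satisfies the Li–Chow definition with negligible $\epsilon$, but lets entangled attackers convey a $1-o(1)$ fraction of the submitted ciphertext length with zero error (Theorem 4).
- We show that such a leak to a keyless listener requires a sanitizer that lengthens ciphertexts. If the lengths are equal and $\epsilon\to0$, the fraction is at most $2/3+o(1)$ for long ciphertexts (Theorem 6).
- We replace (1) by matching upper and lower bounds. They hold for all fields against classical attackers, and for $\mathbb F_2$ against entangled attackers (Theorem 7).

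*Related Works.* Other ACE schemes, such as [1], [3], [4], are computationally secure. Zhang and Ying [5] exhibit a breach caused by entanglement when a classical access control system is adapted to a quantum computer. Their model has no sanitized ciphertexts.

The sanitizer can be viewed as a channel with a state known to the encoder. Yao and Jafar [6] give such channels for which entanglement raises the capacity by about 21%, or activates the zero-error capacity. Our separation needs more on the classical side, namely that every strategy produces almost the same output distribution. Similar in spirit are extractors that fail against quantum memory [7] and large Bell violations [8]. Classical simulation of Pauli measurements is studied in [9], [10]. Isotropic subspaces are used to index moments of stabilizer states by Gross, Nezami, and Walter [11].

Our classical upper bound for random matrices rests on the Kakeya estimate of Kopparty, Lev, Saraf, and Sudan [12], in the form given by Dhar and Dvir [13], who applied such estimates to linear hashing. The closest work is by Lund [14]. His hashing theorems imply Lemma 8(a) up to a constant when either the field or the number of rows is fixed, and he proves a matching entropy-loss lower bound for hashing over each fixed field. Our two classical bounds are uniform in both parameters. These works do not treat quantum side information. Our halving step iterates the two-point argument familiar from randomness mergers [15].

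*Notations.* Write $[n]=\{1,\dots,n\}$ and $\mathbb F=\mathbb F_q$. Logarithms and entropies are to base 2, and entropies involving a quantum register are von Neumann entropies. $\mathrm{SD}$ is the statistical distance, or half the trace norm of the difference for quantum states. We fix a nontrivial additive character $\psi$ of $\mathbb F$, taking $\psi(z)=(-1)^{\mathrm{Tr}\,z}$ in characteristic two. For a real random variable, $\|Z\|_t=(\mathbb E|Z|^t)^{1/t}$.

## II. Problem Setting

We use the one-time model of [2]. A policy is a set $E\subseteq[n]^2$ of permitted sender-receiver pairs. A scheme has finite spaces $\mathcal M,\mathcal C,\mathcal C'$ and four classical algorithms:

- **Key generation** gives $K_0$ to the sanitizer and $K_i$ to party $i$.
- **Encryption** produces $C=\mathsf{Enc}(a,b,K_a,M)\in\mathcal C$ from a message $M\in\mathcal M$ independent of the keys.
- **Sanitization** broadcasts $C'=\mathsf{San}(K_0,C)\in\mathcal C'$.
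- **Decryption** outputs $\hat M=\mathsf{Dec}(a,b,K_b,C')$.

**Definition 1 (Correctness).** For every $(a,b)\in E$, decryption returns $M$.

**Definition 2 (Perfect no-read rule).** $C$ is uniform over $\mathcal C$ given $M$ and all keys other than $K_a,K_b$, including $K_0$.

Call a pair of sets $A,B\subseteq[n]$ *forbidden* if $(A\times B)\cap E=\emptyset$. The sets may overlap or be empty. The leaker holds $K_A=(K_a)_{a\in A}$, and the listener holds $K_B$.

In an *entangled attack*, the two also share a finite-dimensional quantum state, independent of the keys. The listener's part is denoted by $Q$. The leaker measures its own part in a manner depending on $K_A$, and submits the outcome $\tilde C\in\mathcal C$. The attack is *classical* if $Q$ is trivial.

**Definition 3 (No-write rule).** Let $\tilde C'=\mathsf{San}(K_0,\tilde C)$. The distance parameters $\epsilon_{\rm cl}$ and $\epsilon_{\rm ent}$ are the suprema of
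$$\mathrm{SD}\big(\rho_{\tilde C'K_BQ},\ \mathrm{Unif}(\mathcal C')\otimes\rho_{K_B}\otimes\rho_Q\big)$$
over forbidden pairs and over classical or entangled attacks, respectively.

The rule in [2] is $\epsilon_{\rm cl}\le\epsilon$. Clearly $\epsilon_{\rm cl}\le\epsilon_{\rm ent}$. By convexity, deterministic attacks suffice for $\epsilon_{\rm cl}$. Giving either attacker more information cannot decrease the optimal distance.

We use two elementary properties of entangled attacks. When $\tilde C$ is ignored, $Q$ is independent of all keys. Given $(K_A,\tilde C)$, it is independent of the remaining keys and of $\tilde C'$.

*Comparisons.* No correct scheme with $E\neq\emptyset$ resists arbitrary non-signaling correlations. Identify $\mathcal M$ with a cyclic group, and take a box that receives $K_b$ from the leaker and $C'$ from the listener. It returns individually uniform values $\alpha$ and $\beta$ with $\alpha+\beta=\mathsf{Dec}(a,b,K_b,C')$. If a leaker holding $K_a,K_b$ encrypts $M+\alpha$, a keyless listener obtains $\beta=M$. This is an instance of the virtual signaling of Yao and Jafar [16]. Entanglement lies between the classical and non-signaling models, and we will see that security against it depends on the scheme.

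## III. A Quadratic Form Scheme for A User Pair

Let $n=2$ and $E=\{(1,2)\}$. In this section $q$ is a power of two, $L,k\ge1$, and $N=L+k$.

For a quadratic form $f(z)=\sum_{i\le j}f_{ij}z_iz_j$, let $S_f$ be the alternating matrix (symmetric, with zero diagonal) whose off-diagonal entries are the $f_{ij}$. Then
$$f(z+z')=f(z)+f(z')+z^TS_fz', \tag{2}$$
and $S_fz$ is the gradient of $f$ at $z$. For $x\in\mathbb F^N$, put $h_x(z)=\sum_i x_iz_i^2$. Adding $h_x$ to $f$ does not change $S_f$.

Characteristic two is essential to the design. In odd characteristic, the gradient at $z$ determines $f(z)$ by Euler's identity, leaving no room to hide a message in the value. The off-diagonal coefficients are also essential, since the leaker could cancel a purely diagonal key.

For $R=(r_1,\dots,r_L)\in(\mathbb F^k)^L$, set $a_i=(e_i,r_i)\in\mathbb F^N$, where $e_i$ is the $i$-th unit vector of $\mathbb F^L$. Define
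$$J_R(f)=(R,b,y),\qquad b_i=S_fa_i,\quad y_i=f(a_i)\quad(i\in[L]).$$
Let $\mathcal C'$ be the set of all such triples.

Complete $a_1,\dots,a_L$ to a basis with the last $k$ unit vectors. In this basis, $(b,y)$ specifies exactly those coefficients of $f$ that involve one of the first $L$ coordinates, and $y$ lists the diagonal ones. Hence, for independent uniform $R$ and $f$, the triple $J_R(f)$ is uniform over $\mathcal C'$, and $y$ is uniform and independent of $(R,b)$.

*Quadratic Form Scheme.* Take $\mathcal M=\mathbb F^L$ and $\mathcal C=\mathbb F^k\times\mathbb F^N$.

- **Key generation:** Independently and uniformly sample $R$, quadratic forms $g_0,\dots,g_k$ on $\mathbb F^N$, a token $u\in\mathbb F^k$, and a pad $p\in\mathbb F^N$. Write $g^{(v)}=g_0+\sum_{j=1}^k v_jg_j$. Set
$$K_0=(R,g_0,\dots,g_k),\qquad K_1=(u,p),\qquad K_2=g:=g^{(u)}+h_p.$$
- **Encryption:** Party 1 sends $(u,\ p+(m,0))$.
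- **Sanitization:** On input $(v,x)$, output $J_R(g^{(v)}+h_x)$.
- **Decryption:** Party 2 computes $\hat m_i=y_i+g(a_i)$.

*Efficiency.* In field symbols, the message has length $L$, the ciphertext $L+2k$, the sanitized ciphertext $L(L+1)/2+2Lk$, and the keys $O(kN^2)$. All algorithms take time polynomial in $N$ and $\log q$.

*Security.* The following is our separation.

**Theorem 4.** *The quadratic form scheme is correct, satisfies the perfect no-read rule, and has*
$$\epsilon_{\rm cl}\le L\,q^{\,3\sqrt N+5-k/6}.$$
*However, using $N\log q$ shared EPR pairs, a leaker with $A=\{1,2\}$ can send any $m\in\mathbb F^L$ to a listener with $B=\emptyset$, with probability one and in polynomial time.*

Let $\ell=L\log q$ be the message length in bits. Two choices of parameters are of interest.

1. Fix $\delta>0$, put $k=\lfloor\delta L/2\rfloor$ with $L$ a sufficiently large constant, and let $q$ grow. The ciphertext has at most $(1+\delta)\ell$ bits, the keys and the sanitized ciphertext have $O_\delta(\ell)$ bits, and $\epsilon_{\rm cl}\le2^{-\Omega_\delta(\ell)}$.
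2. Take $q=2$ and $k=\lceil L^{2/3}\rceil$. The ciphertext has $\ell+O(\ell^{2/3})$ bits, and $\epsilon_{\rm cl}\le2^{-\Omega(\ell^{2/3})}$.

In both cases, entangled attackers convey all $\ell$ bits. The classical bound rests on a moment estimate.

**Lemma 5.** *Let $f$ be a uniform quadratic form on $\mathbb F^k$, let $\tau:\mathbb F^k\times\mathbb F^k\to[-1,1]$, and put*
$$Z(f)=\mathbb E_{a\in\mathbb F^k}\big[\tau(a,S_fa)\,\psi(f(a))\big].$$
*Then $\|Z\|_t\le q^{2t-k/6}$ for every even $t\ge2$.*

*Proof:* Let $D=q^k$. Expand $\tau(a,b)=\sum_v\hat\tau(a,v)\psi(v^Tb)$, and put $\gamma=|\hat\tau|$. Parseval's identity gives $\sum_v\gamma(a,v)^2\le1$, so
$$\gamma\le1,\qquad \sum_v\gamma(a,v)\le D^{1/2}\quad\text{for every }a. \tag{3}$$
We have
$$\mathbb EZ^t=D^{-t}\sum_{(a_i,v_i)_{i\in[t]}}\ \prod_i\hat\tau(a_i,v_i)\ \mathbb E_f\,\psi\Big(\sum_i \big(f(a_i)+v_i^TS_fa_i\big)\Big).$$
Equip $(\mathbb F^2)^t$ with the nondegenerate symmetric bilinear form
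$$\langle(\alpha_i,\nu_i)_i,(\alpha'_i,\nu'_i)_i\rangle=\sum_i(\alpha_i\alpha_i'+\alpha_i\nu_i'+\nu_i\alpha_i').$$
For $j\in[k]$, let $w_j=(a_{ij},v_{ij})_{i\in[t]}$ collect the $j$-th coordinates. The coefficient of $f_{jl}$ in the argument of $\psi$ is $\langle w_j,w_l\rangle$, including when $j=l$. So the expectation over $f$ vanishes unless $w_1,\dots,w_k$ span a self-orthogonal subspace.

Such a subspace has dimension at most $t$, so there are at most $q^{2t^2}$ of them. It suffices to show that each self-orthogonal subspace $\Lambda$ satisfies
$$\Sigma:=\sum_{w_1,\dots,w_k\in\Lambda}\ \prod_{i\in[t]}\gamma(a_i,v_i)\le D^{5t/6}. \tag{4}$$

Choose a maximal $\mathcal I\subseteq[t]$ such that $\Lambda$ projects onto $(\mathbb F^2)^{\mathcal I}$. Let $s=|\mathcal I|$, and let $\Lambda_0$ be the kernel of this projection. By maximality, the projection of $\Lambda_0$ to any single pair $(\alpha_i,\nu_i)$ has dimension at most one. Thus each determinant $\alpha_i\nu_i'+\nu_i\alpha_i'$ vanishes on $\Lambda_0\times\Lambda_0$.

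It follows that the $\alpha$-parts of $\Lambda_0$ form a subspace of $\mathbb F^{[t]\setminus\mathcal I}$ that is self-orthogonal for the dot product. Let $e$ be its dimension. Let $\Lambda_1$ consist of the elements of $\Lambda_0$ with $\alpha=0$, and put $c=\dim\Lambda_1$. Then
$$s+2e\le t,\qquad 2s+e+c=\dim\Lambda\le t. \tag{5}$$

Choose $\mathcal J\subseteq[t]\setminus\mathcal I$ of size $c$ such that $(\nu_i)_{i\in\mathcal J}$ are coordinates on $\Lambda_1$. In $\Sigma$, bound the factors outside $\mathcal I\cup\mathcal J$ by one.

On a coset of $\Lambda_1^k$ in $\Lambda^k$, all $a_i$ are constant, as are the $v_i$ with $i\in\mathcal I$, while $(v_i)_{i\in\mathcal J}$ takes each value once. By (3), the product of the factors in $\mathcal J$ sums to at most $D^{c/2}$ on the coset. Each value of $(a_i,v_i)_{i\in\mathcal I}$ occurs on exactly $D^e$ cosets. Using (3) again,
$$\Sigma\le D^{3s/2+e+c/2}\le D^{(t+s+e)/2}.$$
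Adding the inequalities in (5) gives $s+e\le2t/3$, which proves (4). ∎

*Proof of Theorem 4:* An honest ciphertext is sanitized to $J_R(g+h_{(m,0)})$, so $y_i=g(a_i)+m_i$. This gives correctness. The no-read rule holds because $(u,p)$ is uniform and independent of $K_0$.

For the no-write rule, it suffices to treat the two maximal forbidden pairs. Note that $g$, $R$, and $K_1$ are mutually independent and uniform. The forms $g^{(v)}$ are pairwise independent, so given $(K_1,K_2)$, any ciphertext with $v\ne u$ produces an exactly uniform output.

If $A=\{2\}$ and $B=\{1,2\}$, the leaker chooses $v=u$ with probability $q^{-k}$. This bounds the distance.

Now let $A=\{1,2\}$ and $B=\{1\}$. Fix $K_1$ and a test $T:\mathcal C'\to\{0,1\}$ with uniform mean $\mu$. Put $Z(f)=\mathbb E_R\,T(J_R(f))-\mu$. The advantage of the test is at most
$$\mathbb E_g\max_{x\in\mathbb F^N}|Z(g+h_x)|. \tag{6}$$
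Let $T_i$ be the average of $T$ over $y_{i+1},\dots,y_L$. Expanding in $y_i$,
$$T_i-T_{i-1}=\sum_{\xi\in\mathbb F\setminus\{0\}}\tau_{i,\xi}(R,b,y_1,\dots,y_{i-1})\,\psi(\xi y_i),\qquad|\tau_{i,\xi}|\le1.$$
Accordingly, $Z=Z_0+\sum_{i,\xi}Z_{i,\xi}$, where $Z_0(f)=\mathbb E_RT_0(J_R(f))-\mu$.

We first bound $Z_{i,\xi}$. Fix $r_j$ for $j\ne i$, and define $\pi:\mathbb F^L\times\mathbb F^k\to\mathbb F^k$ by $\pi(z',z'')=z''+\sum_{j\ne i}z'_jr_j$. Then $\pi a_i=r_i$, and $\pi a_j=0$ for $j\ne i$.

Generate a uniform $f$ as $f'+f''\circ\pi$, where $f',f''$ are independent uniform forms on $\mathbb F^N$ and $\mathbb F^k$, and fix $f'$. The pairs $(b_j,y_j)$ with $j\ne i$ are now constant, while
$$b_i=S_{f'}a_i+\pi^TS_{f''}r_i,\qquad y_i=f'(a_i)+f''(r_i).$$
The average over $r_i$ thus has the form in Lemma 5, applied to the uniform form $\xi f''$. Averaging the $t$-th moment over $f'$, and then applying Minkowski's inequality to the average over the other $r_j$, gives $\|Z_{i,\xi}\|_t\le q^{2t-k/6}$. Since $g+h_x$ is uniform for each $x$,
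$$\mathbb E_g\max_x|Z_{i,\xi}(g+h_x)|\le q^{N/t}\|Z_{i,\xi}\|_t\le q^{N/t+2t-k/6}. \tag{7}$$

The term $Z_0$ depends only on $S_f$, so the maximum over $x$ does not affect it. It has mean zero. Regard $F_R(S)=T_0(R,(Sa_i)_i)$ as a function on alternating matrices. The characters of this group are $S\mapsto\psi(\sum_{i<j}\Omega_{ij}S_{ij})$, with $\Omega$ alternating.

Put $V_i=\{a_1,\dots,a_i\}^\perp$. The function $F_R$ is invariant under adding $ww'^T+w'w^T$ for $w,w'\in V_L$. Hence $\hat F_R(\Omega)=0$ unless the bilinear form $\Omega$ vanishes on $V_L$.

Suppose that $\Omega$ is nonzero on $V_{i-1}$ but vanishes on $V_i$. On $V_{i-1}$ it then equals $\alpha\wedge\beta$ for some functional $\beta$, where $\alpha(w)=a_i^Tw$. So it has rank two there, and $\alpha$ lies in its row space. Given $r_1,\dots,r_{i-1}$, this leaves at most $q^2$ possibilities for $\alpha$, whereas the $q^k$ values of $r_i$ give distinct functionals on $V_{i-1}$.

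A fixed $\Omega\ne0$ therefore vanishes on $V_L$ with probability at most $Lq^{2-k}$. By Cauchy–Schwarz and Parseval,
$$\mathbb EZ_0^2=\sum_{\Omega\ne0}\big(\mathbb E_R\hat F_R(\Omega)\big)^2\le Lq^{2-k}\,\mathbb E_R\sum_\Omega\hat F_R(\Omega)^2\le Lq^{2-k}.$$
Together with (7), this bounds (6) by
$$\sqrt L\,q^{1-k/2}+L(q-1)q^{N/t+2t-k/6}\le Lq^{1+N/t+2t-k/6}.$$
An even $t\in[\sqrt N,\sqrt N+2]$ gives the claimed bound, which also exceeds $q^{-k}$.

We finally describe the entangled attack. Write
$$|f\rangle=q^{-N/2}\sum_{z\in\mathbb F^N}\psi(f(z))\,|z\rangle.$$
Since squaring permutes $\mathbb F$, the vectors $|g+h_w\rangle$, $w\in\mathbb F^N$, form a real orthonormal basis. The attackers share $q^{-N/2}\sum_z|z\rangle|z\rangle$. The leaker measures its half in this basis, by applying the phase $\psi(g(z))$ and then measuring each qubit in the Hadamard basis. On outcome $w$, the listener is left with $|f\rangle$, where $f=g+h_w$.

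The leaker submits $(u,\ p+w+(m,0))$. The sanitizer broadcasts $R$ together with
$$b_i=S_fa_i,\qquad y_i=f(a_i)+m_i.$$
For $\xi\in\mathbb F$, define the Pauli operator $P_{i,\xi}|z\rangle=\psi(\xi b_i^Tz)|z+\xi a_i\rangle$. These operators are determined by the broadcast. They are Hermitian because $a_i^Tb_i=0$, and they commute because $a_i^Tb_j=a_j^Tb_i$. By (2),
$$P_{i,\xi}|f\rangle=\psi(\xi^2f(a_i))\,|f\rangle.$$
The listener measures them for all $i$ and all $\xi$ in a basis of $\mathbb F$ over $\mathbb F_2$. The elements $\xi^2$ also form a basis, so it learns every $f(a_i)$, and hence $m$. ∎

*A Limit on the Leakage.* Our sanitizer lengthens the ciphertext. Some lengthening is unavoidable in any example of this kind.

**Theorem 6.** *Consider any ACE scheme with $\epsilon_{\rm cl}\le\epsilon$. Suppose that an entangled leaker encodes a message $M$, independent of the keys and the shared state, and a keyless listener outputs $\hat M$. Then*
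$$3I(M;\hat M)\le\log|\mathcal C|+(1+\epsilon)\log|\mathcal C'|+\log(\log|\mathcal C'|+1)+5.$$

*Proof:* Write $S=K_A$, $X=\tilde C$, $Y=\tilde C'$, and $\bar Q=(M,Q)$. The systems $S,M,Q$ are mutually independent, so $I(M;\hat M)\le I(M;Y|Q)\le I_0:=I(\bar Q;Y)$.

Let $Y'$ be a conditionally independent copy of $Y$ given $(S,X)$. By data processing and strong subadditivity,
$$\log|\mathcal C|\ge I(\bar Q;X|S)=I(\bar Q;S,X)\ge I(\bar Q;Y,Y')\ge2I_0-I(Y;Y'), \tag{8}$$
$$\log|\mathcal C'|\ge I(Y;S)+I(Y;\bar Q|S)\ge I(Y;S)+I_0. \tag{9}$$
The strong functional representation lemma [17] provides a random variable $Z$, independent of $S$, such that $Y'$ is a function of $(S,Z)$ and
$$H(Y'|Z)\le I(Y';S)+\log(I(Y';S)+1)+4.$$
Generate $X$ from $p_{X|S,Y'}$, and sanitize it to obtain $Y$. This preserves the law of $(S,X,Y,Y')$, and it is a classical attack for each value of $Z$. So $p_{Y|Z=z}$ is within $\epsilon$ of uniform. A maximal coupling and Fano's inequality give $I(Y;Z)\le\epsilon\log|\mathcal C'|+1$. Therefore,
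$$I(Y;Y')\le I(Y;Z)+H(Y'|Z)\le I(Y;S)+\epsilon\log|\mathcal C'|+\log(\log|\mathcal C'|+1)+5.$$
Substituting this into the sum of (8) and (9) completes the proof. ∎

By (8), the leakage also never exceeds $\log|\mathcal C|$, a bound that Theorem 4 attains asymptotically. Theorem 6 shows that attaining it with $\epsilon\to0$ and $|\mathcal C|\to\infty$ requires $\log|\mathcal C'|\ge(2-o(1))\log|\mathcal C|$.

## IV. The Random Matrix Scheme for General Access Policies

Let $q$ now be any prime power, let $N>L\ge1$, and put $k=N-L$. The scheme of [2] has one independent *slot* for each $(a,b)\in E$. The keys of a slot are full-rank matrices
$$K_{\rm E}\in\mathbb F^{N\times L},\qquad K_{\rm R}\in\mathbb F^{N\times N},\qquad K_{\rm D}\in\mathbb F^{L\times N},$$
uniform subject to $K_{\rm D}K_{\rm R}K_{\rm E}=I_L$. They are given to party $a$, the sanitizer, and party $b$, respectively. They are pairwise independent, and each is uniform among full-rank matrices.

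To send $m\ne0$, party $a$ puts $K_{\rm E}m$ in this slot and independent uniform nonzero vectors in the others. The sanitizer multiplies each slot by its $K_{\rm R}$, and party $b$ applies $K_{\rm D}$. Thus $\mathcal C=\mathcal C'=(\mathbb F^N\setminus\{0\})^{E}$. The proofs of correctness and the no-read rule in [2] do not use $N>2L$.

**Theorem 7.** *There is an absolute constant $c>0$ such that, for every nonempty policy $E$ and all $q,L,N$ as above, the random matrix scheme satisfies*
$$c\min\Big\{1,\sqrt{|E|Lq^{1-k}}\Big\}\le\epsilon_{\rm cl}\le2\sqrt{|E|Lq^{1-k}},$$
$$\epsilon_{\rm ent}\le2\sqrt{|E|L\,2^{-k}\log q}.$$
*If $|E|=1$, then also $\epsilon_{\rm ent}\le2q^{-(N/2-L)}$.*

So $N=L+1$ never gives a small distance parameter, while $N=L+2$ suffices against classical attackers once $q\gg|E|L$. Over $\mathbb F_2$, for a target $\epsilon<c$, the least sufficient slot length is
$$N=L+\log(|E|L)+2\log(1/\epsilon)\pm O(1),$$
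with or without entanglement. In comparison, (1) asks for $N\ge2L+2\log(2|E|/\epsilon)$.

We reduce the theorem to the following *affine channel*, which for $d=k=1$ is the fading dirt channel discussed in [16]. The leaker sees a uniform $W\in\mathbb F^{d\times k}$ and chooses $x\in\mathbb F^d$. The listener receives $(r,y)$, where $r\in\mathbb F^k$ is fresh and uniform, and $y=Wr+x$. For a given strategy, let
$$\delta=\mathrm{SD}\big(\rho_{ryQ},\ \mathrm{Unif}(\mathbb F^{k+d})\otimes\rho_Q\big).$$

**Lemma 8.** *For the affine channel, the following hold.*

- *(a) Every classical strategy has $2\delta^2\le dq^{1-k}$.*
- *(b) Every entangled strategy has $2\delta^2\le d\,2^{-k}\log q$.*
- *(c) Every entangled strategy has $4\delta^2\le q^{d-k}$.*
- *(d) Some deterministic classical strategy has $\delta\ge c_0\min\{1,\sqrt{dq^{1-k}}\}$, where $c_0>0$ is absolute.*

*Proof:* (a) We use the following case of [13, Theorem 6.14]. If $\mathcal X\subseteq\mathbb F^{D}$ contains a translate of each of a $\theta$ fraction of the $k$-dimensional subspaces, then
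$$|\mathcal X|\,q^{-D}\ge\theta\,(1+q^{1-k})^{-D}. \tag{10}$$

Assume that $x=x(W)$ is deterministic. Let $p_r$ be the law of $Wr+x(W)$, and put $\bar H=\mathbb E_rH(p_r)$. Let $s_1,\dots,s_t$ list each vector of $\mathbb F^k$ equally often. For $\eta>0$, define
$$\mathcal X=\Big\{(r,y_1,\dots,y_t)\in\mathbb F^{k+dt}:\ \prod_jp_{r+s_j}(y_j)\ge2^{-t(\bar H+\eta)}\Big\}.$$
Then $|\mathcal X|\le q^k2^{t(\bar H+\eta)}$. For independent uniform $W_1,\dots,W_t$, consider the affine subspace
$$\Big\{\big(r,\ (W_j(r+s_j)+x(W_j))_{j\in[t]}\big):\ r\in\mathbb F^k\Big\}.$$
By the weak law of large numbers and a union bound over its $q^k$ points, it lies in $\mathcal X$ with probability at least $1/2$ for large $t$.

Its direction is uniform among graphs of linear maps $\mathbb F^k\to\mathbb F^{dt}$. These make up at least a fraction $\prod_{i\ge1}(1-q^{-i})>1/4$ of all $k$-dimensional subspaces. So (10) applies with $\theta=1/8$. Letting $t\to\infty$ and then $\eta\to0$ gives
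$$d\log q-\bar H\le d\log(1+q^{1-k}).$$
The left side is the relative entropy of $(r,y)$ from uniform. Pinsker's inequality yields $2\delta^2\le d\ln(1+q^{1-k})\le dq^{1-k}$.

(b) Let $w_1,\dots,w_k$ be the columns of $W$, and put $\lambda=d\log q$. Define
$$y_j=x+\sum_{i\le j}r_iw_i,\qquad\Delta_j=\lambda-H(y_j\,|\,Q,r_{\le j},w_{>j}).$$
Since $x$ is classical, $\Delta_0\le\lambda$. Fix $j\ge1$ and write $V=(Q,r_{<j},w_{>j})$. As $Q$ is independent of $W$, we have $H(w_j|V)=\lambda$.

For distinct $s,s'\in\mathbb F$, the pair $(y_{j-1}+sw_j,\ y_{j-1}+s'w_j)$ is a bijective function of $(y_{j-1},w_j)$. Strong subadditivity gives
$$H(y_{j-1}+sw_j|V)+H(y_{j-1}+s'w_j|V)\ge H(y_{j-1},w_j|V)=2\lambda-\Delta_{j-1}.$$
Averaged over $s\ne s'$, the left side is $2(\lambda-\Delta_j)$. Hence $\Delta_j\le\Delta_{j-1}/2$, and $\Delta_k\le2^{-k}\lambda$. Since $\Delta_k$ is the relative entropy between the two states defining $\delta$, the quantum Pinsker inequality proves (b).

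(c) We use the weighted norm from the proof of the quantum leftover hash lemma [18]. Restrict to the support of $\rho=\rho_Q$, and let $\|X\|_\rho$ be the Hilbert–Schmidt norm of $\rho^{-1/4}X\rho^{-1/4}$. It dominates the trace norm by Hölder's inequality.

Let $\sigma_{W,x}$ be the unnormalized state of $Q$ on outcome $x$, so that $\sum_x\sigma_{W,x}=\rho$. Since $0\le\sigma_{W,x}\le\rho$, we have $\|\sigma_{W,x}\|_\rho^2\le\operatorname{tr}\sigma_{W,x}$. By Parseval, the operators $\hat\sigma_W(u)=\sum_x\psi(u^Tx)\sigma_{W,x}$ satisfy $\sum_u\|\hat\sigma_W(u)\|_\rho^2\le q^d$.

For $u\ne0$, the vector $W^Tu$ is uniform. Applying Cauchy–Schwarz, Parseval in $y$ and in $r$, and Cauchy–Schwarz again,
$$\begin{aligned}4\delta^2&\le\sum_{u\ne0}\mathbb E_r\big\|\mathbb E_W\psi(u^TWr)\hat\sigma_W(u)\big\|_\rho^2\\&=\sum_{u\ne0}\sum_{v\in\mathbb F^k}\big\|\mathbb E_W\mathbf 1\{W^Tu=v\}\hat\sigma_W(u)\big\|_\rho^2\\&\le q^{-k}\sum_{u\ne0}\mathbb E_W\|\hat\sigma_W(u)\|_\rho^2\le q^{d-k}.\end{aligned}$$

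(d) Choose independent uniformly random functions $\phi_i:\mathbb F^k\to\mathbb F$, and let $x_i$ be the value of $\phi_i$ on the $i$-th row of $W$. Given these functions and $r$, the coordinates of $y$ are independent.

At any fixed $(r,y)$, the likelihood ratio with respect to uniform is therefore a product $Z_1\cdots Z_d$. Over the choice of the functions, the $Z_i$ are independent and distributed as $\mathrm{Bin}(q^k,1/q)/\mu$, where $\mu=q^{k-1}$. Thus
$$\mathbb E\delta=\tfrac12\,\mathbb E|\Pi|,\qquad \Pi=Z_1\cdots Z_d-1.$$
By Jensen's inequality, this is nondecreasing in $d$. So we may assume $d\le\mu$.

Each $Z_i$ has mean one and variance $v=(1-1/q)/\mu\ge1/(2\mu)$, and $dv\le1$. Its third and fourth central moments are at most $\mu^{-2}$ and $4\mu^{-2}$ in absolute value. Hence, for $j\le4$ and with absolute implied constants,
$$(\mathbb EZ_1^j)^d=\Big(1+\tbinom j2v+O(v^2)\Big)^d=1+\tbinom j2dv+O(d^2v^2).$$
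In the binomial expansion of $\mathbb E\Pi^4$, the constant terms cancel, and so do the linear terms, since $6-4\cdot3+6=0$. So $\mathbb E\Pi^4=O(d^2v^2)$, while $\mathbb E\Pi^2=(1+v)^d-1\ge dv$. By Hölder's inequality,
$$\mathbb E|\Pi|\ge(\mathbb E\Pi^2)^{3/2}/(\mathbb E\Pi^4)^{1/2}=\Omega(\sqrt{dv}).$$
Some choice of the functions attains at least the mean. ∎

*Proof of Theorem 7:* Consider one slot, condition on $(K_{\rm E},K_{\rm D})$, and fix a submitted vector $z\ne0$. As in [2], there are two cases.

1. If $z=K_{\rm E}x$, then $K_{\rm R}z$ is uniform over $\{v:K_{\rm D}v=x\}$. Indeed, take $v,v'$ in this set and $u$ with $u^Tx=1$. The invertible matrix $G=I+(v'-v)u^TK_{\rm D}$ maps $v$ to $v'$ and satisfies $K_{\rm D}G=K_{\rm D}$, so $GK_{\rm R}$ has the same conditional law as $K_{\rm R}$.
2. Otherwise, given also $K_{\rm R}K_{\rm E}$, the vector $K_{\rm R}z$ is uniform outside an $L$-dimensional subspace. It is thus within $q^{-k}$ of $\mathrm{Unif}(\mathbb F^N)$.

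We first prove the upper bounds. Fix a forbidden pair. Call a slot $(a,b)$ *active* if $a\in A$, in which case the listener lacks its $K_{\rm D}$. Given all encryption and decryption keys and the submitted ciphertext, the sanitized slots are independent of each other and of $Q$.

In an inactive slot, $z$ is independent of $K_{\rm E}$, so Case 1 has probability at most $q^{-k}$. Replace the output of every inactive slot, and of every active slot in Case 2, by a fresh uniform vector of $\mathbb F^N$. Also replace the target distribution by the uniform distribution on $(\mathbb F^N)^E$. These changes cost at most
$$|E|(2q^{-k}+q^{-N})\le\tfrac52|E|q^{-k}$$
in distance. In each active slot $e$, the output is now uniform over $\{v:K_{{\rm D},e}v=x_e\}$, where the leaker selects $x_e$. In Case 2, it selects $x_e$ uniformly.

Fix all of the parties' keys other than the active decryption keys. Generate the latter as $K_{{\rm D},e}=[-W_e\mid I_L]G_e^{-1}$, with $W_e$ uniform and $G_e$ uniform and invertible, all independent. The output of slot $e$ can be written as
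$$G_e\big(r+s_e,\ W_er+(W_es_e+x_e)\big),$$
where $r$ and the $s_e$ are independent and uniform over $\mathbb F^k$.

For fixed $(G_e,s_e)_e$, these outputs are a function of the output of a single affine channel. Its matrix stacks the $W_e$, so it has $d\le|E|L$ rows, and its input stacks the vectors $W_es_e+x_e$. If the channel output is replaced by independent uniform noise, then after averaging over the $s_e$, the slot outputs are jointly uniform and independent of $Q$.

Hence the distance is at most $\delta+\frac52|E|q^{-k}$, with $\delta$ bounded by Lemma 8(a), (b), or (c). Each claimed upper bound has the form $2\sigma$, where $\delta\le\sigma/\sqrt2$ and $|E|q^{-k}\le\sigma^2$. It is trivial if $\sigma>1/2$. Otherwise it follows from $1/\sqrt2+5/4<2$.

For the lower bound, take $A=[n]$ and $B=\emptyset$, and first consider one slot. Write $K_{\rm D}=[D_1\mid D_2]$ with $D_2$ square. With probability $\kappa>1/4$, the matrix $D_2$ is invertible, and then $W=-D_2^{-1}D_1$ is uniform. For $x\ne0$, submitting $K_{\rm E}D_2x$ produces the uniform distribution $U_{W,x}$ on $\{(r,Wr+x):r\in\mathbb F^k\}$. Submitting a uniform nonzero vector produces $U'=\mathrm{Unif}(\mathbb F^N\setminus\{0\})$.

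Let $x(W)$ be the strategy of Lemma 8(d) with $d=L$, and let $\delta$ be its distance. For a fixed $s\in\mathbb F^L$, the leaker produces $U_{W,x(W)+s}$ if $D_2$ is invertible and $x(W)+s\ne0$, and produces $U'$ otherwise. The output law $P_s$ satisfies
$$P_s-U'=\kappa\,\mathbb E_W\big[\mathbf 1\{x(W)+s\ne0\}\,(U_{W,x(W)+s}-U')\big].$$
Replace $U'$ on the right by $U=\mathrm{Unif}(\mathbb F^N)$, at a cost of at most $q^{-N}$. Translating the resulting signed measure by $(0,-s)$ and averaging over $s$ gives $\kappa(1-q^{-L})\,\mathbb E_W[U_{W,x(W)}-U]$. By convexity, some $s$ satisfies
$$\mathrm{SD}(P_s,U')\ge\delta/8-q^{-N}.$$
Since $\delta\ge c_0q^{-N/2}$, this is at least $\delta/16$ when $q^{N/2}\ge16/c_0$.

In that case, run the attack independently in every slot. Take a set $T$ with $P_s(T)-U'(T)\ge\delta/16$. Turn each slot output $v$ into a bit that equals one with probability $\frac12+\frac12(\mathbf 1_T(v)-U'(T))$. The bits are fair under noise, and have bias at least $\delta/32$ under the attack.

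For an odd number $j$ of independent bits with mean $p$, the probability that the majority is one has derivative $j\binom{j-1}{(j-1)/2}(p(1-p))^{(j-1)/2}$. This is $\Omega(\sqrt j)$ when $|p-\frac12|\le1/(4\sqrt j)$. Taking the largest odd $j\le|E|$ gives distance $\Omega(\min\{1,\sqrt{|E|}\,\delta\})$, as required.

It remains to treat $q^{N/2}<16/c_0$. Take $A=\emptyset$ and $B=[n]$, and submit a fixed ciphertext. In any given slot, Case 1 occurs with probability at least $q^{-N}$. The output then lies in a set known to the listener, of density $q^k/(q^N-1)\le2/3$. So $\epsilon_{\rm cl}\ge q^{-N}/3$, which is bounded below by an absolute constant in this range. ∎

## V. Concluding Remarks

A no-write guarantee against unbounded classical attackers can fail completely when the attackers share EPR pairs, even though every key and ciphertext is classical. Security against entanglement therefore needs its own proof. For the binary random matrix scheme, it costs only a constant number of extra bits per slot.

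Two questions remain open. For $q>2$, our bounds on $\epsilon_{\rm ent}$ do not match in general, because the Kakeya argument is classical. In particular, we do not know whether $N=L+2$ suffices against entangled attackers for fixed $L\ge2$ as $q\to\infty$. We also do not know the least expansion by the sanitizer that permits a leak of nearly the whole submitted ciphertext. Theorem 6 requires a factor of two, whereas the factor in our construction grows as the leaked fraction approaches one.
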